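# Exponentially accurate probability matching priors for the empirical likelihood of an analytic functional

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the profile empirical likelihood for a scalar or vector parameter that is an analytic functional of the population, such as a correlation or a set of regression coefficients. For bounded observations whose distribution has a nondegenerate continuous component, we construct data-dependent priors under which posterior quantiles (scalar parameter) and highest posterior density regions (any dimension) have frequentist coverage error $O(e^{-cn})$, uniformly in the level. The log-priors have derivatives bounded independently of $n$. For a scalar parameter, no other analytic empirical-type likelihood attains this accuracy with a prior whose logarithm is $o(n)$ on its support.

**Contents**

1. Introduction
2. A general class of parameters: the root of the empirical likelihood
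3. Correction of the root
4. Frequentist coverage
5. Implications
6. Concluding remarks

## 1. Introduction

The empirical likelihood [20] allows posterior inference without a model for the population; see Lazar [13] and, for an exponentially tilted version, Schennach [21]. Since it is not a sampling density, it is natural to ask whether the resulting credible sets have frequentist validity. Fang and Mukerjee [8] found that no data-free prior gives the posterior quantiles of a mean a coverage error $o(n^{-1/2})$. Mukerjee [17] then showed that a data-dependent prior brings the error down to $o(n^{-1})$, and that among the standard empirical-type likelihoods only the usual one allows this within his class of priors. He closed by asking about highest posterior density (HPD) regions and about vector parameters. HPD regions were taken up in [18], and further expansions appear in [5, 24, 26]. All these results concern a fixed, low order of accuracy.

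The present article asks how much accuracy data dependence can ultimately provide. We allow a parameter of any fixed dimension that depends analytically on the population, with all nuisance parameters profiled out. The observations are assumed bounded, with a continuous component on which the influence function is nondegenerate. Theorem 1 gives a prior for posterior quantiles of a scalar parameter, and a prior for HPD regions in any dimension, whose coverage errors are at most $Ce^{-cn}$ at all levels simultaneously. Like ordinary smooth priors, they vary on a scale that does not shrink with $n$. Theorem 2 shows that, for a scalar parameter, this property characterizes the usual empirical likelihood among analytic empirical-type likelihoods.

An Edgeworth calculation does not reach this accuracy, since a number of terms proportional to $n$ must be controlled. We work instead with a leave-one-out identity, which forces the characteristic function of a corrected likelihood root to satisfy the Gaussian differential equation. Two difficulties arise. The hypothesis is a nonlinear constraint on the population, so it supplies no linear estimating equation. We handle this by evaluating the functional at a commuting family of leave-one-out operators. The identity is also nonlinear in the correction. We solve it by Newton's method, and the main step is to bound the inverse of the linearized operator, using the fact that its spectrum consists of integers.

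Some frequentist results provide a comparison. Bartlett correction gives empirical likelihood regions an error $O(n^{-2})$, also with nuisance parameters [6, 7]. Any fixed power of $n^{-1}$ can be reached by analytic correction [25] or by iterating the bootstrap [11, 14], with constants that depend on the power. For a mean, Hall and Jing [10] studied the polynomial rates attainable under finitely many moments, and Bahadur and Savage [1] showed that some restriction on the tails is essential. Finite-sample procedures for bounded or nonnegative means [15, 27] guarantee an inequality for the coverage, whereas matching asks for equality. We know of no published result with exponentially small coverage error for general nonlinear functionals.

Several ideas are borrowed. The first correction to the root is of the type introduced by Barndorff-Nielsen [2], and the passage from a pivot to a data-dependent prior is the strong matching of Fraser and Reid [9]. The leave-one-out identity is in the tradition of Stein [22] and of Hoeffding's description of unbiased estimators of zero [12]; a leave-one-out duality for tests of a mean appears in [27]. Factorial bounds for formal series of operators go back to [4]. Newton's method on shrinking domains, averaging over a periodic flow and optimal truncation are familiar from perturbation theory; see, for example, [19].

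## 2. A general class of parameters: the root of the empirical likelihood

Let $X_1,\dots,X_n$ be independent with distribution $P$ on $K=[-1,1]^m$, and let $F_n$ be their empirical distribution. Fix a bounded connected open set $U\subset\mathbb C^m$ that contains $K$ and is symmetric under conjugation. Let $\mathcal M$ be the closed linear span of the point masses $\delta_x$, $x\in U$, in the dual of the space $H^\infty(U)$ of bounded holomorphic functions; cf. [16]. Thus $\|Q\|=\sup|Q[g]|$ over $g\in H^\infty(U)$ with $|g|\le1$. Every finite measure on $K$ belongs to $\mathcal M$, with norm at most its total variation norm.

If $x\mapsto f_x$ is a bounded holomorphic family in a Banach space, the integral $Q_x[f_x]$ is defined by linearity and continuity in $Q$. By the Hahn–Banach theorem its norm is at most $\|Q\|\sup_x\|f_x\|$. In particular, $gQ=Q_x[g(x)\delta_x]$ has norm at most $\|Q\|\sup|g|$. We write $\partial_x$ for differentiation of a function on $\mathcal M$ in the direction $\delta_x$. A dot between vectors denotes the bilinear product.

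Covering $K$ by finitely many small polydiscs and expanding in power series gives $E\|F_n-P\|\le Cn^{-1/2}$. The bounded differences inequality then yields

$$
P(\|F_n-P\|>\epsilon)\le Ce^{-c\epsilon^2n}.\tag{1}
$$

The parameter of interest is $\vartheta(P)\in\mathbb R^d$. Here $\vartheta$ is a holomorphic map on an open subset of $\mathcal M$, commuting with conjugation and extended from probability measures so as to be homogeneous of degree zero. Its influence function $\dot\vartheta_Q(x)=\partial_x\vartheta(Q)$ satisfies $Q[\dot\vartheta_Q]=0$. Put $\Sigma_Q=Q[\dot\vartheta_Q\dot\vartheta_Q^T]$ and $\hat\theta=\vartheta(F_n)$. For $0<\kappa\le1$, consider the following conditions on $P$.

**(A$_\kappa$)** The map $\vartheta$ is defined and bounded by $1/\kappa$ on the open ball of radius $\kappa$ about $P$, and $\Sigma_P\ge\kappa I_d$.

**(B$_\kappa$)** There is a box in $K$, some of whose edges may have length zero, whose uniform distribution $\nu$ satisfies $P\ge\kappa\nu$ and $\operatorname{Cov}_\nu(\dot\vartheta_P)\ge\kappa I_d$.

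Positive constants $c,C$ depend only on $\kappa,m,d,U$ and may change from line to line.

The class includes analytic functions of finitely many moments, such as variances, correlations, and least squares or instrumental variable coefficients. By the implicit function theorem, it includes any set of components of a nondegenerate root of $P[g(\cdot,\beta)]=0$, when $g$ is bounded and holomorphic on the product of $U$ and a neighbourhood of the root. Logistic regression is an example, for a suitable $U$.

Condition (B) allows some coordinates to be discrete. If $P$ has a density bounded below on a full-dimensional box and $\Sigma_P$ is nonsingular, then (B$_\kappa$) holds for some $\kappa$. Indeed, a holomorphic function that is constant on such a box is constant on $U$.

The profile empirical likelihood is

$$
L(\theta)=\sup\Big\{\prod_i np_i:\ p_i\ge0,\ \sum_ip_i=1,\ \vartheta\Big(\sum_ip_i\delta_{X_i}\Big)=\theta\Big\}.
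$$

Assume (A$_\kappa$), and consider the Lagrange equations

$$
\theta=\vartheta(G),\qquad F=wG,\qquad w=1+\lambda\cdot\dot\vartheta_G.\tag{2}
$$

Since $\Sigma_P$ is invertible, the map $(\lambda,G)\mapsto(\theta,F)$ is biholomorphic near $(0,P)$, with bounds depending only on $\kappa$. Put $\ell=F[\log w]$. Taylor's formula gives $\ell=\frac12\lambda^TW\lambda$, where

$$
W=2\int_0^1(1-z)\,G\Big[\frac{\dot\vartheta_G\dot\vartheta_G^T}{1+z\lambda\cdot\dot\vartheta_G}\Big]dz .
$$

Define the *root* $r=-W^{1/2}\lambda$, so that $\ell=r\cdot r/2$. The pair $(r,G)$ is another coordinate system for $(\theta,F)$. At $\lambda=0$,

$$
\partial r/\partial\theta=\Sigma_F^{-1/2},\qquad \partial_xr=-\Sigma_F^{-1/2}\dot\vartheta_F(x).\tag{3}
$$

Throughout, $\partial_x$ acts on $F$ with $\theta$ fixed. Such a variation has $dG[\dot\vartheta_G]=0$. Since $F[1]=G[1]$, it follows from (2) that $G[dw]=0$, and hence $d\ell=dF[\log w]$. Thus

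$$
r\cdot\partial_xr=\log w(x).\tag{4}
$$

Let $\mathrm{KL}$ denote the Kullback–Leibler divergence.

**Lemma 1.** *Assume (A$_\kappa$). Let $F$ be a probability measure on $K$ and $\theta$ be real, with $(\theta,F)$ within a small constant distance of $(\vartheta(P),P)$. Then $G$ is the unique minimizer of $\mathrm{KL}(F\|P')$ over probability measures with $\vartheta(P')=\theta$, and the minimum is $\ell$. In particular, $L(\theta)=\exp\{-n|r(\theta,F_n)|^2/2\}$ when $(\theta,F_n)$ is in this neighbourhood.*

*Proof.* The function $w$ is real and close to one on $K$, so $G=F/w$ is a probability measure and $\mathrm{KL}(F\|G)=\ell$. By Pinsker's inequality we need only consider $P'$ close to $G$. Put $Z=P'[w]$. Since $\vartheta(P')=\vartheta(G)$, Taylor's formula gives $|Z-1|\le C|\lambda|\,\|P'-G\|^2$. Applying Pinsker's inequality again,

$$
\mathrm{KL}(F\|P')=\ell-\log Z+\mathrm{KL}(wG\,\|\,wP'/Z)\ge\ell+(c-C|\lambda|)\|P'-G\|^2 .
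$$

This proves the claim for small $\lambda$. When $F=F_n$, the minimizer $G$ is supported on the data. ∎

## 3. Correction of the root

We seek $\rho=r+hr_1+h^2r_2+\cdots$, with $h=1/n$, such that $\sqrt n\rho$ is standard normal at $\theta=\vartheta(P)$. Its moment generating function is Gaussian if $(\rho-t)e^{t\cdot\rho/h}$ has mean zero for all $t$. We shall express this quantity, up to a small error, as an average of terms $f_{X_i}(F_n-h\delta_{X_i})$ with $P_x[f_x]=0$. Each such term has mean zero exactly. Only (A$_\kappa$) is used in this section, and $h$ is initially a formal variable.

### 3.1. Leave-one-out operators

For $t\in\mathbb C^d$, let

$$
Q=e^{-t\cdot\partial_\bullet r}F,\qquad \omega=\vartheta(Q)-\theta ,
$$

where $\partial_\bullet r$ is the function $x\mapsto\partial_xr$. By (4), $t=r$ gives $Q=G$ and $\omega=0$. By (3), $\partial\omega/\partial t=\Sigma_P^{1/2}$ at $(\theta,F,t)=(\vartheta(P),P,0)$. Hence $(r,G,\omega)$ are coordinates for $(\theta,F,t)$, and $\omega=0$ exactly when $t=r$. Define

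$$
\Omega_s=\{|r|<s,\ \|G-P\|<s,\ \max_k|\omega_k|<s\},
$$

and let $\|\cdot\|_s$ be the supremum norm on $\Omega_s$. Fix $s_0$, depending only on $\kappa$ and the dimensions, so small that on $\Omega_{3s_0}$ the coordinate changes and their inverses have bounded derivatives and $\|Q-P\|\le\kappa/(8e)$.

A *series* is a formal power series in $h$ whose coefficients are holomorphic on $\Omega_{2s_0}$ and bounded on each smaller $\Omega_s$. For an operator $\mathcal A=\sum h^j\mathcal A_j$ on series, put

$$
|\mathcal A|=\sum_{j\le2J}\eta^j\sup_s\|\mathcal A_j\|_{s\to s-j\mu}.\tag{5}
$$

Here $J$, $\eta$, $\mu\le1$ and an upper radius $s^*<2s_0$ are parameters, and the supremum is over $s\le s^*$ with $s-j\mu\ge s_0/4$. This norm is submultiplicative. We use it also for operators acting on holomorphic families $f_x$, taking the supremum over $x$.

The shift $F\mapsto F-h\delta_x$, at fixed $\theta,t$, is $S_x=\sum_j(-h\partial_x)^j/j!$. Cauchy's inequality bounds $\partial_x^j/j!$ from radius $s$ to radius $s-j\mu$ by $(C/j\mu)^j$. Hence

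$$
|S_x-1|\le C\eta/\mu\qquad\text{when }\eta/\mu\text{ is small}.\tag{6}
$$

Given a polynomial $\rho=r+hr_1+\cdots$ with coefficients free of $t$, define

$$
M[f]=F_x\big[\exp\{t\cdot(S_x\rho-\rho)/h\}\,S_xf_x\big].\tag{7}
$$

This is the operator $f\mapsto F_x[S_xf_x]$ conjugated by $e^{t\cdot\rho/h}$. Its leading term is $Q_x[f_x]$. Two copies of $M$ acting on different indices of a family $f_{xx'}$ commute. Indeed, before conjugation their product is

$$
F_xF_{x'}[S_xS_{x'}f_{xx'}]-hF_x[S_x^2f_{xx}],
$$

which is symmetric.

We can therefore substitute $M$ for the argument of a holomorphic function $\psi$ bounded on the ball of radius $\kappa/2$ about $P$. Let $\psi_k(x_1,\dots,x_k)$ be the kernel of its $k$th Taylor term at $P$. By polarization, $|\psi_k|\le(2e/\kappa)^k\sup|\psi|$. Set

$$
\psi(M)f=\sum_{k\ge0}(M-P)^{\otimes k}[\psi_kf].
$$

This converges in the norm (5), and is Lipschitz in $M$, when $|M-P|\le\kappa/(4e)$. That inequality holds for small $\eta$, so every coefficient of $\psi(M)$ is defined. For polynomials $\psi$, the substitution is multiplicative and does not depend on the centre $P$. By continuity, the same holds in general.

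Put $D=\vartheta(M)-\theta$. Its components commute, and $D=\omega+V$ with $V=O(h)$. Expansion of (7) shows that the coefficient of $h$ in $V_k$ is

$$
-Q_x[\dot\vartheta_{k,Q}(x)\,\partial_x]+\text{a multiplication operator}.\tag{8}
$$

We next divide by $D$. Any function can be written as $g=g|_{\omega=0}+\sum_k\omega_k\varpi_kg$, where

$$
\varpi_kg=\frac{g(\omega_1,\dots,\omega_k,0,\dots,0)-g(\omega_1,\dots,\omega_{k-1},0,\dots,0)}{\omega_k}.
$$

The maximum principle gives $\|\varpi_kg\|_s\le2\|g\|_s/s$. With $\mathcal N=(1+\sum_kV_k\varpi_k)^{-1}$, we obtain

$$
g=\mathcal Rg+\sum_kD_k\varpi_k\mathcal Ng,\qquad \mathcal Rg=(\mathcal Ng)|_{\omega=0}.\tag{9}
$$

The remainder $\mathcal Rg$ is free of $t$, and it is unique. To see this, suppose that $f=\sum D_ku_k$ is free of $t$. Its leading coefficient vanishes at $\omega=0$, and hence identically. The leading coefficients of the $u_k$ then have the form $\sum_l\omega_lu_{kl}$ with $u_{kl}=-u_{lk}$, as follows by successive division in $\omega$. Subtracting $\sum_lD_lu_{kl}$ from $u_k$ leaves $f$ unchanged and makes every $u_k$ divisible by $h$. Repeating the argument gives $f=0$.

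### 3.2. Determination of the corrections

Our aim is $\mathcal R(\rho-t)=0$. Multiplication by $t_k$ and the operator

$$
\nabla_k=h\,\partial/\partial t_k+\rho_k-t_k
$$

commute with $M$, as is seen by undoing the conjugation. They therefore act on remainders. For $f$ free of $t$, put

$$
a_kf=\mathcal R(t_kf),\qquad b_kf=\mathcal R\{(\rho_k-t_k)f\}.
$$

Then $\mathcal Rt_k=a_k\mathcal R$ and $\mathcal R\nabla_k=b_k\mathcal R$, so that

$$
[a_k,a_l]=[b_k,b_l]=0,\qquad [b_k,a_l]=h\delta_{kl}.\tag{10}
$$

Since $\omega=0$ means $t=r$, we have $a_k=r_k+O(h)$ and $b_k=O(h)$. In these expressions, and in $\partial/\partial r_k$ below, $r_k$ denotes a component of $r$. The vector corrections will from now on be written $r^{(1)},r^{(2)},\dots$.

By (8) and (9), the coefficient of $h$ in $b_k$ is a first-order differential operator. Its derivatives are taken in the directions $\dot\vartheta_{l,G}G$, which by (2) leave $G$ fixed. Together with (10), this gives

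$$
b_k=h(\partial/\partial r_k+c_k)+O(h^2)\tag{11}
$$

in the coordinates $(r,G)$, for some functions $c_k$.

Replacing $\rho$ by $\rho+f$, with $f=O(h)$, conjugates $D$ by $e^{t\cdot f/h}$. Thus the new remainder of $\rho+f-t$ is $O(h^q)$ if and only if, in terms of the old operators,

$$
b_k\mathcal R(e^{t\cdot f/h})=O(h^q)\qquad\text{for every }k.\tag{12}
$$

Start with $\rho=r$. By (10), $\partial c_k/\partial r_l=\partial c_l/\partial r_k$. Hence

$$
r^{(1)}=-\int_0^1(c_1,\dots,c_d)(zr,G)\,dz
$$

satisfies $\partial(r\cdot r^{(1)})/\partial r_k=-c_k$. So $f=hr^{(1)}$ solves (12) with $q=2$. For this and every later $\rho$, the functions $c_k$ in (11) vanish.

Suppose now that $\rho$ has degree $J\ge1$ in $h$, and that $e_k=b_k1$ is $O(h^{J+1})$. Define

$$
\Lambda=h^{-1}\sum_ka_kb_k=\Lambda_0+O(h),\qquad \Lambda_0=\sum_kr_k\,\partial/\partial r_k .
$$

For $q=1,2$, the inverse of $q+\Lambda_0$ is $g\mapsto\int_0^1z^{q-1}g(zr,G)\,dz$. Thus $q+\Lambda$ is invertible on series. Put

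$$
f_k=-(1+\Lambda)^{-1}e_k.\tag{13}
$$

By (10), $(2+\Lambda)b_lf_k=-b_lb_k1$, so $b_lf_k=b_kf_l$. The left side of (12) is therefore

$$
e_k+f_k+h^{-1}\sum_la_lb_kf_l+O(h^{2J+1})=e_k+(1+\Lambda)f_k+O(h^{2J+1})=O(h^{2J+1}).
$$

We take the coefficients of $f$ of orders $J+1,\dots,2J$ as $r^{(J+1)},\dots,r^{(2J)}$, and repeat with $2J$ in place of $J$.

This defines every $r^{(j)}$. They are real at real arguments, by symmetry under conjugation. Apart from fixing a domain, no step depends on the centre $P$. Consequently, the germ of $r^{(j)}$ at $(\vartheta(F),F)$ is determined by $\vartheta$ and $F$ alone.

### 3.3. Size of the corrections

We first rewrite the inverse in (13). Let $\mathcal U(\phi)=e^{i\phi\Lambda}$ be the solution of $\partial_\phi\mathcal U=i\Lambda\mathcal U$, $\mathcal U(0)=1$, constructed order by order in $h$. Its leading term is the rotation $g(r,G)\mapsto g(e^{i\phi}r,G)$. We claim that

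$$
(1+\Lambda)^{-1}=\frac{i}{2\pi}\int_0^{2\pi}\phi\,e^{i\phi}\,\mathcal U(\phi)\,d\phi.\tag{14}
$$

Give each component of $r$ weight one and $h$ weight two, and define the weight of a series as the least weight in its Taylor expansion in $(r,h)$. The operator $h\partial_x$ raises weight by at least one, while $\varpi_k$ and evaluation at $\omega=0$ do not lower it. Thus $a_k$ and $b_k$ raise weight by at least one, and $\Lambda$ does not lower it. The relations (10) give the usual identity for an Euler operator,

$$
\Lambda(\Lambda-1)\cdots(\Lambda-q)=\sum_{|\beta|=q+1}\frac{(q+1)!}{\beta!}\,a^\beta(b/h)^\beta .
$$

The right side takes every series to one of weight greater than $q$. Modulo such series, $\Lambda$ is therefore diagonalizable with eigenvalues in $\{0,\dots,q\}$, and (14) holds on each eigenspace. As $q$ is arbitrary, (14) follows.

We now estimate one Newton step. Write $\|g\|_s'=\|g\|_s+\sup_x\|\partial_xg\|_s$. Take an upper radius $s^*\le s_0$ in (5), and suppose that

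$$
\sum_{2\le j\le J}\eta^{j-1}\|r^{(j)}\|'_{s^*}\le1 .\tag{15}
$$

First use the fixed function $r+hr^{(1)}$ in place of $\rho$. By (6)–(9), the operators $a_k,b_k$ then have norm at most $C$ when $\eta=c\mu$, with $c$ small. For smaller $\eta$, their terms of order at least $h^q$ consequently have norm at most $C(\eta/\mu)^q$.

Next restore the remaining part $g=\rho-r-hr^{(1)}$. We have

$$
(S_xg-g)/h=-\sum_{j\ge0}\frac{(-h\partial_x)^j}{(j+1)!}\,\partial_xg .
$$

By (15), this changes $M$ by at most $C\eta$ in norm, and only in terms of order $h^2$ and higher. The same is then true of $D$, $\mathcal N$, $a_k$ and $b_k$. Provided that $\eta/\mu$ is below a fixed small constant, we conclude that

$$
|a_k-r_k|\le C\eta/\mu,\qquad |b_k-h\,\partial/\partial r_k|\le C(\eta+\eta^2/\mu^2).
$$

It follows that, with $A=C(1+\eta/\mu^2)$,

$$
|h(\Lambda-\Lambda_0)|\le\eta A,\qquad \sum_{J<j\le2J}\eta^j\|e^{(j)}\|_{s^*-j\mu}\le\eta A,\tag{16}
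$$

where $e^{(j)}$ is the coefficient of $h^j$ in $(e_1,\dots,e_d)$.

Consider series free of $t$ that are $O(h^{J+1})$, modulo $h^{2J+1}$, with the norm

$$
\sum_{J<j\le2J}\eta^j\|g^{(j)}\|_{s^*-2j\mu}.
$$

The coefficient of $h^j$ in $\Lambda-\Lambda_0$, for $j\ge1$, is controlled in (16) with a loss of radius $(j+1)\mu\le2j\mu$. Hence $\Lambda-\Lambda_0$ has norm at most $A$ on this space. The rotation is an isometry, so iterating Duhamel's formula gives $\|\mathcal U(\phi)\|\le e^{A\phi}$. Now (13), (14), (16) and Cauchy's inequality yield

$$
\sum_{J<j\le2J}\eta^{j-1}\|r^{(j)}\|'_{s^*-5J\mu}\le\frac{C}{J\mu}\,Ae^{2\pi A},\tag{17}
$$

as long as $s^*-5J\mu\ge s_0/4$.

To iterate, fix a power of two $N$. For powers of two $J\le N$, take

$$
\eta_J=\frac{c_*}{(JN)^{1/2}},\qquad J\mu_J=\frac{s_0}{200}\{J^{-1/4}+(J/N)^{1/4}\},
$$

where $c_*$ is a small constant to be chosen. The losses $5J\mu_J$ sum to less than $s_0/2$. Moreover,

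$$
\eta_J/\mu_J\le Cc_*,\qquad A\le C(1+c_*J),\qquad (J\mu_J)^{-1}\le CJ^{1/4},
$$

with $C$ independent of $c_*$. Passing from $\eta_J$ to $\eta_{2J}=\eta_J/\sqrt2$ multiplies the left side of (17) by at most $2^{-J/2}$. For small $c_*$, the new terms therefore add at most $CJ^22^{-J/4}$ to the sum in (15). The old terms only decrease.

Choose a power of two $J_0$ such that these additions, over $J\ge J_0$, total at most $1/2$. The finitely many functions $r^{(j)}$, $j\le J_0$, satisfy $\|r^{(j)}\|_{s_0}'\le C$ by their construction and Cauchy's inequality. Since $\eta_J\le c_*$, we can reduce $c_*$ so that they also contribute at most $1/2$. By induction, (15) holds with

$$
J=N,\qquad \eta=c_*/N,\qquad s^*\ge s_0/2.\tag{18}
$$

It remains to recover a sum of terms with mean zero. For $Q'$ near $P$, define

$$
\gamma_x(Q')=\int_0^1\dot\vartheta_{zQ'+(1-z)Q'[1]P}(x)\,dz,\qquad \gamma^0_x=\gamma_x-P_{x'}[\gamma_{x'}].
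$$

Homogeneity of $\vartheta$ gives $\vartheta(Q')-\vartheta(P)=Q'_x[\gamma_x^0(Q')]$. At $\theta=\vartheta(P)$, substitution of $M$ gives $D_lu=M[\gamma^0_{l,\bullet}(M)u]$. By (9), with $\rho$ of degree $N$,

$$
\rho-t=M[v]+O(h^{N+1}),\qquad v_x=\sum_l\gamma^0_{l,x}(M)\,\varpi_l\mathcal N(\rho-t),\qquad P_x[v_x]=0.\tag{19}
$$

Truncate $v$ after order $N$. The operator bounds above, at the parameters (18), show that $\rho$ and $v$ are bounded by $C$ on $\Omega_{s_0/4}$ for complex $|h|\le c_*/N$.

Now interpret $S_x$ in (7) as an actual shift. For small $c_*$, on a fixed neighbourhood of $(F,t)=(P,0)$, the function $\rho-t-M[v]$ is bounded and holomorphic in $|h|\le c_*/N$. By (19), it has a zero of order $N+1$ at $h=0$. Schwarz's lemma bounds it by $C2^{-N}$ when $|h|\le c_*/(2N)$. We have proved the following.

**Proposition 1.** *Assume (A$_\kappa$) and $n\ge C$. Let $N$ be the power of two with $c_*n/4<N\le c_*n/2$, and put $\rho=r+\sum_{j=1}^Nn^{-j}r^{(j)}$. On a complex neighbourhood of $(\vartheta(P),P)$ of radius $c$,*

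$$
|\rho-r|\le C/n,\qquad n^{-j}|r^{(j)}|\le2^{-j}\quad(2\le j\le N).\tag{20}
$$

*There are functions $v_x(F,t)$, bounded by $C$ and with $P_x[v_x]=0$, such that for $\theta=\vartheta(P)$, $\|F-P\|\le c$ and $|t|\le c$,*

$$
\Big|\rho(F)-t-F_x\big[e^{nt\cdot\{\rho(F-\delta_x/n)-\rho(F)\}}\,v_x(F-\delta_x/n,t)\big]\Big|\le C2^{-N}.\tag{21}
$$

## 4. Frequentist coverage

### 4.1. Distribution of the corrected root

Assume (A$_\kappa$) and (B$_\kappa$), and take $n$ large. Fix a small constant $\epsilon_1$, well inside the radii in Proposition 1. On the event $\mathcal G=\{\|F_n-P\|<\epsilon_1\}$, put $T=\sqrt n\,\rho(\vartheta(P),F_n)$. Let

$$
\varphi(\xi)=E[1_{\mathcal G}e^{i\xi\cdot T}].
$$

We show that

$$
\sup_{\xi\in\mathbb R^d}\big|\varphi(\xi)-e^{-|\xi|^2/2}\big|\le Ce^{-cn}.\tag{22}
$$

Suppose first that $|\xi|\le\epsilon_1\sqrt n$, and let $t=i\xi/\sqrt n$. Write $F_{n,j}=F_n-\delta_{X_j}/n$. Since $F_{n,j}$ is independent of $X_j$,

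$$
E\big[1\{\|F_{n,j}-P\|<\epsilon_1\}\,e^{nt\cdot\rho(F_{n,j})}\,v_{X_j}(F_{n,j},t)\big]=0 .
$$

The integrand is bounded. By (1), its indicator can be replaced by $1_{\mathcal G}$ at a cost $Ce^{-cn}$. Averaging over $j$ and using (21), we get

$$
|\operatorname{grad}\varphi(\xi)+\xi\varphi(\xi)|\le Ce^{-cn}.
$$

Since $\varphi(0)=1+O(e^{-cn})$, integration along rays proves (22) in this range.

For $|\xi|>\epsilon_1\sqrt n$, we deform the contour of integration. Parametrize the box in (B$_\kappa$) affinely by $x(z)$, $z\in[0,1]^m$. Each $X_j$ can be generated as $x(z_j)$, with $z_j$ uniform, with probability $\kappa$, and from a residual distribution otherwise. Let $\mathcal I$ be the set of indices of the first kind. With $\bar\xi=\xi/|\xi|$, define

$$
g(z)=\bar\xi\cdot\partial_{x(z)}r(\vartheta(P),P),\qquad
\beta(z)=\sum_{k=1}^mz_k(1-z_k)\Big(\frac{\partial g}{\partial z_k}\Big)^2,\qquad
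\bar\beta=\frac1n\sum_{j\in\mathcal I}\beta(z_j).
$$

By (3) and (B$_\kappa$), $\operatorname{Var}g\ge c$ under the uniform law. Expansion in Legendre polynomials gives $\int\beta\ge2\operatorname{Var}g$. Hence $E\bar\beta\ge4\beta_0$ for a constant $\beta_0>0$.

Take a small $\epsilon_2<\epsilon_1/2$. Let $\chi\in[0,1]$ be a Lipschitz function of $(\|F_n-P\|,\bar\beta)$ such that

- $\chi=1$ when $\|F_n-P\|\le\epsilon_2/2$ and $\bar\beta\ge2\beta_0$;
- $\chi=0$ when $\|F_n-P\|\ge\epsilon_2$ or $\bar\beta\le\beta_0$.

By (1) and Hoeffding's inequality, $P(\chi<1)\le Ce^{-c'n}$ for some $c'>0$. Condition on $\mathcal I$ and on the observations outside it. For a small $\zeta>0$, move the remaining variables to

$$
\tilde z_{jk}=z_{jk}+i\zeta\chi\,z_{jk}(1-z_{jk})\,\frac{\partial g}{\partial z_k}(z_j).
$$

The deformation takes place only where $1_{\mathcal G}=1$, and $e^{i\xi\cdot T}$ is holomorphic along it. On a face of the cube, the coordinate defining that face is unchanged. By Stokes's theorem, the integral is therefore unchanged when the Jacobian is included and $1_{\mathcal G}$ is evaluated at the original point.

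The Jacobian matrix is block diagonal plus a matrix of rank one. Each block has the form $I_m+i\zeta\chi B_j$ with $B_j$ real and bounded, so its determinant has modulus $1+O(\zeta^2)$. The partial derivatives of $\chi$ are $O(1/n)$, so the rank-one term contributes a bounded factor. The Jacobian is thus at most $Ce^{C\zeta^2n}$ in modulus.

Along the deformation, (20) and Cauchy's inequality give

$$
n\,\frac{\partial(\bar\xi\cdot\rho)}{\partial z_{jk}}=\frac{\partial g}{\partial z_k}(z_j)+O(\epsilon_2+\zeta+n^{-1}).
$$

For small $\epsilon_2$ and $\zeta$, it follows that $\operatorname{Im}(\bar\xi\cdot\rho)\ge\zeta\chi\beta_0/2$ at the deformed point. Removing the conditioning,

$$
|\varphi(\xi)|\le Ce^{C\zeta^2n}\{e^{-c'n}+e^{-\epsilon_1\beta_0\zeta n/2}\}.
$$

A sufficiently small constant $\zeta$ makes this at most $Ce^{-cn}$. This completes the proof of (22).

With $c$ as in (22), add independent $N(0,\varsigma^2I_d)$ noise to $T$ and to a standard normal vector, where $\varsigma=e^{-cn/(2d)}$. By Fourier inversion, the resulting densities (the first restricted to $\mathcal G$) differ by at most $Ce^{-cn/2}$. Since $|T|\le C\sqrt n$, the distributions are exponentially close in total variation. The noise is at most $\varsigma\sqrt n$, except with exponentially small probability. Finally, the $\epsilon$-neighbourhood of the boundary of any convex set has standard normal measure at most $C\epsilon$ ([3], Section 3). We obtain the following, with $\Phi_d$ the standard normal law.

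**Proposition 2.** *Under (A$_\kappa$) and (B$_\kappa$),*

$$
\sup_{B\ \mathrm{convex}}|P(\mathcal G,\ T\in B)-\Phi_d(B)|\le Ce^{-cn}.
$$

### 4.2. Probability matching priors

Let $\hat\kappa$ be the largest of $1,\frac12,\frac14,\dots$ for which $F_n$ satisfies (A$_{\hat\kappa}$). Apply Proposition 1 with centre $F_n$ and constant $\hat\kappa$. Write $\hat r(\theta)$ and $\hat\rho(\theta)$ for the root and corrected root at $(\theta,F_n)$. These depend only on the data.

By (3) and (20), there are $\epsilon$ and $n_0$, depending on $\hat\kappa$, with the following properties for $n\ge n_0$. The map $\hat\rho$ has a holomorphic inverse on the complex ball $|z|<2\epsilon$. The Jacobian determinant $\mathcal J(z)$ of this inverse satisfies $|\mathcal J(z)/\mathcal J(0)-1|\le1/2$. Lemma 1 applies at the real points of its range. On samples for which $\hat\kappa$ does not exist or $n<n_0$, the credible sets may be defined arbitrarily.

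Let $\mathcal W$ be the image of the real ball $|z|<\epsilon$ under the inverse, and let $\bar{\mathcal J}(s)$ be the average of $\mathcal J$ over the real sphere of radius $s$. Define two priors, zero outside $\mathcal W$, by

$$
\pi_1(\theta)=\frac{\exp\{-\frac n2(|\hat\rho|^2-|\hat r|^2)\}}{\mathcal J(\hat\rho)},\qquad
\pi_2(\theta)=\frac{\exp\{-\frac n2(|\hat\rho|^2-|\hat r|^2)\}}{\bar{\mathcal J}(|\hat\rho|)}.\tag{23}
$$

By (20), $n(\hat\rho\cdot\hat\rho-\hat r\cdot\hat r)$ is bounded and holomorphic. Also, $\bar{\mathcal J}(s)$ is a holomorphic function of $s^2$. Thus both log-priors extend to bounded holomorphic functions on a complex neighbourhood of $\mathcal W$, with the bound and the width of the neighbourhood independent of $n$.

Under $\pi_1$, Lemma 1 shows that the posterior law of $\sqrt n\hat\rho$ is $\Phi_d$ conditioned on the ball of radius $\epsilon\sqrt n$. When $d=1$, $\hat\rho$ is increasing. The posterior distribution function on $\mathcal W$ is then $\Phi_1\big((-\infty,\sqrt n\hat\rho]\big)$, up to an exponentially small error.

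Under $\pi_2$, the posterior density of $\theta$ is proportional to $e^{-n|\hat\rho|^2/2}/\bar{\mathcal J}(|\hat\rho|)$. After increasing $n_0$, this is strictly decreasing in $|\hat\rho|$. Hence the HPD regions are the sets $\{n|\hat\rho|^2\le q\}$. Integration in polar coordinates shows that the posterior law of $n|\hat\rho|^2$ is $\chi^2_d$ conditioned on $[0,n\epsilon^2)$.

Suppose now that $P$ satisfies (A$_\kappa$) and (B$_\kappa$), where we may take $\kappa$ to be a power of $1/2$. If $\|F_n-P\|$ is below a small constant, then $\hat\kappa\ge\kappa/2$. So $\hat\kappa$ takes one of finitely many values, and for large $n$ we have $\vartheta(P)\in\mathcal W$.

The corrections constructed at the centres $P$ and $F_n$ agree, by Subsection 3.2. Thus $\hat\rho(\vartheta(P))$ and $\rho(\vartheta(P),F_n)$ differ only in their truncation orders, both of which are at least $cn$. Applying (20) to the longer truncation gives

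$$
|\sqrt n\,\hat\rho(\vartheta(P))-T|\le Ce^{-cn}.
$$

Combining this with (1) and Proposition 2, for half-lines and for balls, proves our main result. Small $n$ are covered by increasing $C$.

**Theorem 1.** *Let $P$ be a distribution on $K$ satisfying (A$_\kappa$) and (B$_\kappa$). The priors (23), which depend neither on $P$ nor on $\kappa$, have the following properties when used with the profile empirical likelihood. The constants depend only on $\kappa,m,d,U$.*

*(a) If $d=1$, the $(1-\alpha)$th posterior quantile $\theta^{(1-\alpha)}$ under $\pi_1$ satisfies*

$$
\sup_{0<\alpha<1}\big|P\{\vartheta(P)\le\theta^{(1-\alpha)}\}-(1-\alpha)\big|\le Ce^{-cn}.
$$

*(b) For every $d$, the HPD region $H^{(1-\alpha)}$ of posterior content $1-\alpha$ under $\pi_2$ satisfies*

$$
\sup_{0<\alpha<1}\big|P\{\vartheta(P)\in H^{(1-\alpha)}\}-(1-\alpha)\big|\le Ce^{-cn}.
$$

*(c) With probability at least $1-Ce^{-cn}$, the support $\mathcal W$ contains the ball of radius $c$ about $\hat\theta$, and on $\mathcal W$ all derivatives of $\log\pi_1$ and $\log\pi_2$ of order $k\ge0$ are bounded by $C^{k+1}k!$.*

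## 5. Implications

Part (b) answers both questions at the end of [17], for bounded populations satisfying (A) and (B). The extra accuracy costs little in the size of the regions: by (20), at a fixed level their boundaries lie within $O_p(n^{-1})$ of those of the ordinary empirical likelihood regions.

Since the bounds are uniform in $\alpha$, they also control relative error. With $c$ as in Theorem 1, the probability of noncoverage is $\alpha\{1+O(e^{-cn/2})\}$ for all $\alpha\ge e^{-cn/2}$.

The exponential rate cannot be improved in general. For a scalar mean, every empirical likelihood posterior is supported on the convex hull of the data; cf. [23]. All observations fall below the mean with probability $P\{X_1<\vartheta(P)\}^n$. Letting $\alpha\to0$ shows that this is a lower bound for the suprema in (a) and (b), whatever the prior.

We next ask which other likelihoods allow such accuracy. Let $d=1$, and consider

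$$
\tilde L(\theta)=\exp\{-n\tilde r(\theta,F_n)^2/2\}.
$$

Here $\tilde r$ is holomorphic near $(\vartheta(P),P)$ and commutes with conjugation. It vanishes at $\theta=\vartheta(F)$ and has $\partial\tilde r/\partial\theta>0$ at real points. Call a sequence of data-dependent priors *moderate* if, whenever $F_n$ is in a fixed neighbourhood of $P$,

- the prior is supported on an interval in the domain of $\tilde r$ that contains $\hat\theta\pm\epsilon$, for a fixed $\epsilon>0$;
- its logarithm is $o(n)$ on this interval, uniformly.

Some such restriction is necessary, since an arbitrary data-dependent prior can cancel the likelihood.

**Theorem 2.** *Let $d=1$ and let $P$ satisfy (A$_\kappa$) and (B$_\kappa$). Suppose that, under $\tilde L$ and a moderate prior, posterior quantiles have exponentially small coverage error, uniformly in $\alpha$ and over the populations in a neighbourhood of $P$ that satisfy (A$_{\kappa/2}$) and (B$_{\kappa/2}$). Then $\tilde r(\theta,F)=r(\theta,F)$ for all real $\theta$ and probability measures $F$ near $(\vartheta(P),P)$. Thus $\tilde L$ is locally the usual empirical likelihood.*

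*Proof.* Let $G$ be one of these populations, close to $P$, and evaluate $\tilde r$ at $\theta=\vartheta(G)$. For $F_n$ near $G$, Laplace's method shows that the posterior probability of $(\vartheta(G),\infty)$ is $\exp\{-\frac n2\max(\tilde r,0)^2+o(n)\}$.

By hypothesis, this probability is uniformly distributed up to an exponentially small error. Hence, for all $s>0$ below a fixed small constant, the event that $F_n$ is near $G$ and $\tilde r\ge s$ has probability $\exp\{-ns^2/2+o(n)\}$. On probability measures on $K$, the norm of $\mathcal M$ induces the weak topology. Sanov's theorem therefore gives

$$
\min\{\mathrm{KL}(F\|G):\ \tilde r(\vartheta(G),F)\ge s\}=s^2/2.\tag{24}
$$

At the point with coordinates $(r,G)=(s,G)$, we have $\mathrm{KL}(F\|G)=s^2/2$. So (24) implies $\tilde r\le r$ there.

Now take $G=P$, and let $F^*$ attain the minimum in (24). Put $g(x)=\partial_x\tilde r(\vartheta(P),F^*)$. For small $s$, this function is bounded and has $P$-variance bounded away from zero, because it is close to a nonzero multiple of $\dot\vartheta_P$. By differentiability of $\tilde r$ and convexity of the divergence, $F^*$ also minimizes $\mathrm{KL}(F\|P)$ subject to $F[g]\ge F^*[g]$. It is therefore an exponential tilt of $P$ by $g$, with tilting parameter $O(s)$.

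Thus $F^*$, and also its fitted law $G^*$ in (2) at $\theta=\vartheta(P)$, have densities $1+O(s)$ with respect to $P$. In particular, $G^*$ is one of the populations considered above. At $(\vartheta(P),F^*)$ the root $r$ is positive, as it has the sign of $\tilde r$, and so $s\le\tilde r\le r$. On the other hand, Lemma 1 gives

$$
r^2/2\le\mathrm{KL}(F^*\|P)=s^2/2,
$$

with equality only if $G^*=P$. Hence $\tilde r=r$ at the point with coordinates $(s,P)$, for all small $s>0$.

The same argument applies with $P$ replaced by $(1-z)P+zP'$, for any probability measure $P'$ on $K$ and small $z\ge0$. The differences $P'-P$ form a convex set that spans the signed measures of mass zero. Analytic continuation in $(r,G)$ completes the proof. ∎

## 6. Concluding remarks

The priors of [17] remove the first two terms of the coverage expansion for a mean. Under the present assumptions, a number of terms proportional to $n$ can be removed for every analytic functional, and the log-prior still has bounded derivatives. For a scalar parameter, Theorem 2 extends the special position that the usual empirical likelihood holds in [17] from particular families of likelihoods to all analytic ones of the form $\tilde L$.

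Our assumptions on the tails are stronger than those in [17], which allows unbounded populations. We make no claim for such populations, for purely discrete ones, or for parameters such as quantiles that are not analytic in the sense of Section 2. The constants in the proofs have not been optimized, and the results do not indicate how many corrections are useful at a given small sample size.

It would be of interest to determine the best attainable coverage error when the functional is smooth but not analytic. Another question is whether the construction extends to overidentified moment models, where the population is itself restricted.

## References

[1] Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

[2] Barndorff-Nielsen, O. E. (1986). Inference on full or partial parameters based on the standardized signed log likelihood ratio. *Biometrika* **73** 307–322.

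[3] Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions.* Wiley, New York.

[4] Boutet de Monvel, L. and Krée, P. (1967). Pseudo-differential operators and Gevrey classes. *Ann. Inst. Fourier* **17** 295–323.

[5] Chang, I. H. and Mukerjee, R. (2008). Bayesian and frequentist confidence intervals arising from empirical-type likelihoods. *Biometrika* **95** 139–147.

[6] Chen, S. X. and Cui, H. (2006). On Bartlett correction of empirical likelihood in the presence of nuisance parameters. *Biometrika* **93** 215–220.

[7] DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. *Ann. Statist.* **19** 1053–1061.

[8] Fang, K.-T. and Mukerjee, R. (2006). Empirical-type likelihoods allowing posterior credible sets with frequentist validity: higher-order asymptotics. *Biometrika* **93** 723–733.

[9] Fraser, D. A. S. and Reid, N. (2002). Strong matching of frequentist and Bayesian parametric inference. *J. Statist. Plann. Inference* **103** 263–285.

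[10] Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* **23** 363–375.

[11] Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* **75** 661–671.

[12] Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Ann. Statist.* **5** 278–291.

[13] Lazar, N. A. (2003). Bayesian empirical likelihood. *Biometrika* **90** 319–326.

[14] Lee, S. M. S. and Young, G. A. (2003). Prepivoting by weighted bootstrap iteration. *Biometrika* **90** 393–410.

[15] Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

[16] Mujica, J. (1991). Linearization of bounded holomorphic mappings on Banach spaces. *Trans. Amer. Math. Soc.* **324** 867–887.

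[17] Mukerjee, R. (2008). Data-dependent probability matching priors for empirical and related likelihoods. *IMS Collections* **3** 60–70.

[18] Mukerjee, R. (2009). Highest posterior density regions based on empirical-type likelihoods: role of data-dependent priors. Abstract, New Zealand Statistical Association Conference, Wellington.

[19] Nekhoroshev, N. N. (1977). An exponential estimate of the time of stability of nearly-integrable Hamiltonian systems. *Russian Math. Surveys* **32**(6) 1–65.

[20] Owen, A. B. (2001). *Empirical Likelihood.* Chapman and Hall/CRC, Boca Raton.

[21] Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. *Biometrika* **92** 31–46.

[22] Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2** 583–602.

[23] Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. *Ann. Statist.* **32** 1215–1221.

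[24] Turbatu, L. (2017). Accuracy and validity of posterior distributions using the Cressie–Read empirical likelihoods. arXiv:1708.00711.

[25] Withers, C. S. (1983). Expansions for the distribution and quantiles of a regular functional of the empirical distribution with applications to nonparametric confidence intervals. *Ann. Statist.* **11** 577–587.

[26] Zhong, X. and Ghosh, M. (2016). Higher-order properties of Bayesian empirical likelihood. *Electron. J. Statist.* **10** 3011–3044.

[27] Zhu, Y. and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.
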